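# A PROBABILISTIC GUARANTEE FOR ROBUST CONSTRAINTS WITH CONVEX COSTS OF CUMULATIVE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The budget Γ of the Bertsimas–Sim polytope is usually chosen from a bound on the probability of violating a linear constraint. We ask what remains of that bound when the constraint is a sum of convex functions of cumulative deviations, as in robust lot-sizing and routing with deadlines. The decision is fixed in advance, and the $n$ normalized deviations are independent and symmetric. With the usual budget, the constraint can be violated with probability one. We show that, for every risk level $\epsilon\le 1/4$ and all convex costs, the guarantee is restored by adding $O(\sqrt{n(1+\log\rho)})$ to the budget, where $\rho$ is the largest factor by which a maximum deviation exceeds an earlier one. For fixed $\epsilon$, the resulting budget has the optimal worst-case order, up to the trivial bound $n$. When the maximum deviations are nonincreasing and $\Gamma=t\sqrt n$, the violation probability is asymptotically less than ten times the linear bound. We also obtain upper and lower bounds for retailers that share one budget and for routes with waiting times.

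**Key words.** Robust optimization, Budgeted uncertainty, Probabilistic guarantee, Lot-sizing, Convex order.

**AMS subject classifications.** 90C17, 90C15, 60E15, 90B05.

## 1. Introduction

Much of the appeal of robust optimization comes from the fact that a small uncertainty set can protect against most realizations. The standard example is the budgeted polytope

$$\Xi^\Gamma=\{\xi:\ \xi_j=\bar\xi_j+\hat\xi_j\eta_j,\ \eta\in B^\Gamma\},\qquad B^\Gamma=\{\eta\in\mathbb R^n:\ \|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma\},$$

where $\hat\xi>0$. Suppose that the $\eta_j$ are independent, symmetric and lie in $[-1,1]$. Bertsimas and Sim [4] proved that a solution of a robust *linear* constraint is violated with probability at most a binomial tail, and at most $e^{-\Gamma^2/2n}$. A budget of order $\sqrt n$ is therefore enough, even though $\|\eta\|_1$ is typically of order $n$.

Agra, Santos, Nace and Poss [1] study the constraints

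$$\sum_{i=1}^n\max\{g_i(\xi_i^\Sigma,z),\,h_i(\xi_i^\Sigma,z)\}\le d^Tz,\qquad\forall\xi\in\Xi^\Gamma,\tag{1.1}$$

where $\xi_i^\Sigma=\xi_1+\dots+\xi_i$, the vector $z$ is the decision, and $g_i,h_i$ are affine. These constraints model holding and backlog costs, tardiness, and penalties for late visits. In [1, Section 6.1], the budgets are taken from the linear bound, which is read as a guarantee that the real cost stays below the robust optimum with probability $1-\epsilon$.

The bound of [4] does not cover this case. Constraint (1.1) stands for $2^n$ linear constraints, so a union bound gives nothing for $\Gamma<n$. Nor is there a guarantee for general convex constraints: $\sum_j|\eta_j|\le\Gamma$ holds on $B^\Gamma$, yet fails for every vector of signs when $\Gamma<n$. This leads to the question studied here.

*How large must $\Gamma$ be for the worst-case cost over $\Xi^\Gamma$ to bound the real cost with probability $1-\epsilon$?*

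### 1.1. Contributions and literature review

Let $S_n$ be a sum of $n$ independent uniform signs, and define

$$Q(x)=\mathbb P(S_n>x),\qquad \Gamma_0(\epsilon)=\min\{x\ge0:\ Q(x)\le\epsilon\}.$$

The constraint $\sum_j\eta_j\le\Gamma$ shows that linear constraints need the budget $\Gamma_0(\epsilon)$, and by [4] the budget $\Gamma_0(\epsilon)+2$ suffices for them. Let $\rho=\max_{j\le l}\hat\xi_l/\hat\xi_j$. Our results assume independent symmetric deviations and a decision that does not depend on them. They hold for arbitrary convex functions in place of the maxima in (1.1).

- For $\epsilon\le1/4$, the budget $\Gamma_0(\epsilon)+C\sqrt{n(1+\log_2\rho)}$ suffices, where $C$ is an absolute constant (Theorem 3.5). It does not depend on the costs. Conversely, some lot-sizing instances need a budget of order $\min\{n,\sqrt{n(1+\log\rho)}\}$ (Proposition A.1). The proof gives a large $C$, so we also provide a bound with small constants (Proposition 3.2).
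- If $\rho=1$, $\Gamma=t\sqrt n$ and $n\to\infty$, the violation probability exceeds the linear bound by a factor of at most $4+2e<10$. For $k$ retailers with nonincreasing deviations and a shared budget, the factor is at most $4+e2^k$ (Theorem 4.2). It can approach $2^k$ for large $t$.
- If a vehicle may have to wait at $k$ clients, the additive term grows by a factor of order $\sqrt{k+1}$, and a budget of order $\sqrt{nk}$ can be necessary (Section 5.2).

Probabilistic guarantees for linear constraints go back to [2, 4]. The general theory of Bertsimas, den Hertog and Pauphilet [3] covers all convex compact uncertainty sets, but concerns constraints that are concave in the uncertain parameters. The guarantees of [5] for conic constraints concern conservative approximations. In inventory theory, Bertsimas and Thiele [6] protect each period separately, which replaces the worst total cost by the sum of the worst costs of the periods. The exact worst total cost is the subject of [1, 7, 10], whose focus is on computing it. We know of no earlier a priori guarantee for the exact constraint (1.1) that is informative for budgets $\Gamma=o(n)$.

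Our proofs show that a large set of violating realizations would produce scenarios inside $B^\Gamma$ that are at least as costly on average. We combine this idea with several classical tools. Kleitman's theorem [11] gives the binomial tail, a connection known for linear sums [9]. We also use the sequential coupling of Marton [12], the adaptive partitions of Birman and Solomjak [8], the comonotone bound of [13], and a tail comparison of Pinelis [14].

### 1.2. Structure of the paper

Section 2 defines the class of constraints and the parameter that governs the budget. Section 3 treats arbitrary deviations, and Section 4 sharpens the bound for nonincreasing ones. Section 5 covers the other models of [1]. The lower bounds are proved in the appendix.

## 2. The framework

### 2.1. Safe budgets and width

Once $z$ is fixed, the left-hand side of (1.1) has the form

$$F(\eta)=c^T\eta+\sum_{i\in I}f_i(A_i\eta),\tag{2.1}$$

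where $I$ is finite, each $f_i:\mathbb R\to\mathbb R$ is convex, and $A_i$ is row $i$ of a nonnegative matrix $A$ with $n$ columns. We write $M=\max_{\eta\in B^\Gamma}F(\eta)$.

ASSUMPTION 1. *The components of $\eta$ are independent, symmetric about zero, and lie in $[-1,1]$.*

Let $V(F,\Gamma)$ be the supremum of $\mathbb P(F(\eta)>M)$ over the distributions that satisfy Assumption 1. We call $\Gamma$ *$\epsilon$-safe* for $F$ if $V(F,\Gamma)\le\epsilon$. In that case, if $z$ is robust feasible, its constraint holds with probability at least $1-\epsilon$.

Under Assumption 1 we may write $\eta_j=b_j\sigma_j$, where the $\sigma_j$ are independent uniform signs that are independent of the magnitudes $b_j\in[0,1]$. We prove all upper bounds for an arbitrary fixed vector $b$. A sign vector $\sigma$ is *violating* if the corresponding $\eta$ satisfies $F(\eta)>M$.

DEFINITION 2.1. *Let $R\ge1$. An ordered list of columns of $A$ is an $R$-chain if there are numbers $r_j\in[1,R]$ such that, for every row $i$, the ratio $A_{ij}/r_j$ is nonincreasing along the list. The width $\kappa_R(A)$ is the least number of $R$-chains that partition the columns.*

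### 2.2. Illustration: the robust lot-sizing problem

In the robust lot-sizing problem (RLSP) of [1], the production plan $x$ is chosen before the demands $\xi$ are known. Period $i$ costs $s_i$ per unit of backlog and $p_i$ per unit of stock. For a fixed plan, the total of these costs has the form (2.1), with $A_{ij}=\hat\xi_j$ for $j\le i$ and $A_{ij}=0$ otherwise. For an optimal plan, the real cost exceeds the optimal value exactly when $F(\eta)>M$.

LEMMA 2.2. *This matrix satisfies $\kappa_\rho(A)=1$ and $\kappa_2(A)\le1+\log_2\rho$.*

*Proof.* Let $r_j=\hat\xi_j/\min_{l\le j}\hat\xi_l$, so that $r_j\in[1,\rho]$. The ratio $A_{ij}/r_j$ equals $\min_{l\le j}\hat\xi_l$ for $j\le i$ and $0$ afterwards, so it is nonincreasing in $j$. For the second claim, group the columns by the value of $\lfloor\log_2r_j\rfloor$, and divide the $r_j$ of each group by the corresponding power of two. □

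The definition also covers some correlated demands. If $\xi_i=\bar\xi_i+\sum_{j\le i}\psi_{i-j}\eta_j$ with $\psi\ge0$ and the budget is placed on $\eta$, then $A_{ij}=\psi_0+\dots+\psi_{i-j}$ for $j\le i$. Hence $\kappa_1(A)=1$.

### 2.3. Limits of the linear bound

The guarantee stated in [1, Section 6.1] needs a correction, even for optimal plans of the RLSP.

- With unit deviations and costs in the last period only, an optimal plan has $F(\eta)=|\sum_j\eta_j|$. For $n=100$, the budget $14$ that [1, Table 1] lists for $\epsilon=0.10$ is violated with probability $\mathbb P(|S_{100}|>14)\approx0.133$.
- With geometrically growing deviations, every budget below $n/2$ can be violated with probability one (Proposition A.1). This includes all the entries of that table.

These are worst-case examples, and they are not the instances generated in [1]. The next two sections bound the correction that is needed.

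## 3. Arbitrary deviations

### 3.1. Pairs of violating scenarios

Fix a partition of the columns into $\kappa$ $R$-chains. Renumber the columns so that the chains are consecutive and each appears in its own order. For two sign vectors $\sigma,\sigma'$ with scenarios $\eta,\eta'$, let $a(\sigma,\sigma')$ be the number of positions in which they agree, and let $\delta=(\eta-\eta')/2$. For each chain $g$, put

$$\Delta_g(\sigma,\sigma')=\max_{l}\Big|\sum_{j\in g,\ j\le l}r_j\delta_j\Big|.$$

The vector $\delta$ may have a large $\ell_1$-norm. The next lemma replaces it with a vector of small norm that moves every $A_i\eta$ at least as far.

LEMMA 3.1. *If $\sigma$ and $\sigma'$ are both violating, then $a(\sigma,\sigma')+\sum_g\Delta_g(\sigma,\sigma')>\Gamma$.*

*Proof.* Let $m=(\eta+\eta')/2$. The vectors $m$ and $\delta$ have disjoint supports, and $\|m\|_1\le a(\sigma,\sigma')$. Define $\delta'$ on each chain $g$ by

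$$\sum_{j\in g,\,j\le l}r_j\delta'_j=\min\Big\{\Delta_g,\ \sum_{j\in g,\,j\le l}r_j|\delta_j|\Big\}\qquad\text{for all }l\in g.\tag{3.1}$$

Then $0\le\delta'_j\le|\delta_j|$. Moreover, $\|\delta'\|_1\le\sum_g\Delta_g$ because $r_j\ge1$.

The right-hand side of (3.1) is at least $|\sum_{j\in g,\,j\le l}r_j\delta_j|$. By Definition 2.1 and summation by parts, each linear form $v\mapsto A_iv$ is a nonnegative combination of the forms $\sum_{j\in g,\,j\le l}r_jv_j$. Hence $|A_i\delta|\le A_i\delta'$ for every $i$.

For a convex function $f$, the sum $f(y+s)+f(y-s)$ is nondecreasing in $|s|$. Since the linear terms have the same total on both sides, we obtain

$$F(m+\delta')+F(m-\delta')\ \ge\ F(m+\delta)+F(m-\delta)\ >\ 2M.$$

One of the points $m\pm\delta'$ therefore lies outside $B^\Gamma$. Both lie in $[-1,1]^n$, and both have $\ell_1$-norm at most $a(\sigma,\sigma')+\sum_g\Delta_g$. □

### 3.2. An explicit budget

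A first way to use Lemma 3.1 is to draw the pair at random.

PROPOSITION 3.2. *Let $F$ have the form (2.1), let $R\ge1$ and $\kappa=\kappa_R(A)$, and let $0<\epsilon<1$. Then every budget*

$$\Gamma\ \ge\ \sqrt{2(1+R^2)\,n\ln(1/\epsilon)}+2R\sqrt{n\kappa}$$

*is $\epsilon$-safe for $F$.*

*Proof.* Suppose that the violating set has probability $p>\epsilon$, and let $\nu$ be the uniform distribution on it. We generate $\sigma$ and $\sigma'$ one position at a time, each with distribution $\nu$. Let $\mu_j$ and $\mu'_j$ be the conditional means of the $j$th sign under $\nu$, given the respective earlier signs. Draw a new uniform $u_j\in[0,1]$. Set $\sigma_j=1$ if and only if $u_j<(1+\mu_j)/2$, and $\sigma'_j=1$ if and only if $u_j>(1-\mu'_j)/2$.

Given the past, the two signs agree with probability $|\mu_j+\mu'_j|/2$, and $\delta_j$ has mean $b_j(\mu_j-\mu'_j)/2$. The centered variables $r_j(\delta_j-b_j(\mu_j-\mu'_j)/2)$ are martingale differences with variance at most $R^2$. On a chain of length $n_g$, Doob's inequality bounds the expected maximum of their absolute partial sums by $2R\sqrt{n_g}$. Therefore

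$$\mathbb E\Big[a+\sum_g\Delta_g\Big]\le\mathbb E\sum_j\Big(\frac{|\mu_j+\mu'_j|}2+R\,\frac{|\mu_j-\mu'_j|}2\Big)+2R\sqrt{n\kappa}\le\sqrt{(1+R^2)\,n\,\mathbb E\sum_j\mu_j^2}+2R\sqrt{n\kappa}.$$

The last step uses the Cauchy–Schwarz inequality and the equality in law of $\mu$ and $\mu'$.

The relative entropy of $\nu$ with respect to the uniform distribution is $\ln(1/p)$. The chain rule and Pinsker's inequality then give $\mathbb E\sum_j\mu_j^2\le2\ln(1/p)$. So the expectation above is less than $\Gamma$, and some violating pair contradicts Lemma 3.1. □

For the RLSP with nonincreasing deviations, the budget is $2\sqrt n\,(1+\sqrt{\ln(1/\epsilon)})$. For instance, $\Gamma=72$ is safe for $n=200$ and $\epsilon=0.10$, whatever the costs and the plan.

### 3.3. The linear budget, up to an additive term

Proposition 3.2 loses a constant factor on the term that depends on $\epsilon$. To remove this loss, we split the sign vectors into a small number of classes within which all the $\Delta_g$ are small. We need two facts about the binomial tail.

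LEMMA 3.3. *Let $x\ge1$. If any two members of $E\subseteq\{-1,1\}^n$, distinct or not, agree in more than $x$ positions, then $\mathbb P(E)\le Q(x-1)$.*

*Proof.* Kleitman's theorem [11] states that a set of Hamming diameter at most $2d<n$ has at most $\sum_{i\le d}\binom ni$ members. Its probability is thus at most $\mathbb P(S_n\ge n-2d)$. If $E$ is nonempty, let $2d$ be the least even integer that is at least its diameter. Then $n-2d>x-1\ge0$. □

LEMMA 3.4. *Let $0<\epsilon\le1/4$ and $\lambda=\sqrt{\ln(1/\epsilon)}$. For every integer $j\ge0$,*

$$Q(\Gamma_0(\epsilon)+2j)\le\epsilon\exp\Big(-\max\Big\{\frac{j^2}n,\ \frac{j\lambda}{4\sqrt n}\Big\}\Big).$$

*Proof.* Let $s\ge0$ be a possible value of $S_n$, and let $v=(s+1)/(n+1)$. Then

$$\frac{\mathbb P(S_n=s+2)}{\mathbb P(S_n=s)}=\frac{1-v}{1+v}\le e^{-2v}.$$

Iterating gives $\mathbb P(S_n=s+2j)\le e^{-j^2/n}\,\mathbb P(S_n=s)$. Summing over $s>\Gamma_0(\epsilon)$ proves the first bound.

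For the second, the tails $q_i=\mathbb P(S_n\ge2i-n)$ form a log-concave sequence. Let $i_0=\lceil n/2\rceil$, so that $q_{i_0}\ge1/2$, and let $i_1$ be the least index with $q_{i_1}\le\epsilon$. Then $\Gamma_0(\epsilon)=2i_1-n-2$, and log-concavity gives

$$Q(\Gamma_0(\epsilon)+2j)=q_{i_1+j}\le\epsilon\,(2\epsilon)^{j/(i_1-i_0)}.$$

By Hoeffding's inequality, $\Gamma_0(\epsilon)\le\lambda\sqrt{2n}$. Hence $i_1-i_0\le\Gamma_0(\epsilon)/2+1\le2\lambda\sqrt n$. Finally, $\ln(1/(2\epsilon))\ge\lambda^2/2$. □

THEOREM 3.5. *Let $F$ have the form (2.1), let $\kappa\ge\kappa_2(A)$, and let $0<\epsilon\le1/4$. Then every budget*

$$\Gamma\ \ge\ \Gamma_0(\epsilon)+190\sqrt{n\kappa}$$

*is $\epsilon$-safe for $F$.*

*Proof.* We may assume $\kappa=\kappa_2(A)\le n$. Put $\lambda=\sqrt{\ln(1/\epsilon)}$ and $L=\sqrt{n/\kappa}\ge1$. Consider the walk

$$W_l=\tfrac12\sum_{j\le l}r_jb_j\sigma_j,$$

whose steps have size at most one. Extend it with zero steps to a length $N<2n$ that is a power of two.

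*Types.* A dyadic interval $(s,s']\subseteq(0,N]$ is *rough* if $|W_l-W_s|>L$ for some $l\in(s,s']$. An interval of length one is never rough. Starting from $(0,N]$, halve rough intervals until none is left. The *type* of $\sigma$ consists of the resulting partition and the integers $\lfloor W_s/L\rfloor$ at the left ends of its intervals.

The first of these integers is $0$, and consecutive ones differ by at most $1$. There are at most $4^K$ binary trees with $K$ internal nodes, so at most $12^K$ types arise from exactly $K$ halvings. At most $13^K$ types arise from $K$ or fewer.

If $\sigma$ and $\sigma'$ have the same type, then $|W_l-W'_l|\le3L$ for all $l$. Since $W_l-W'_l=\sum_{j\le l}r_j\delta_j$, it follows that $\Delta_g\le6L$ for every chain. Hence

$$\sum_g\Delta_g(\sigma,\sigma')\le6\sqrt{n\kappa}.\tag{3.2}$$

*Few intervals are rough.* Let $K_d$ be the number of rough dyadic intervals of length $N2^{-d}$, and let $\beta_d=2^d/(8\kappa)$. These $2^d$ intervals are rough independently of each other. By the maximal form of Hoeffding's inequality, each is rough with probability at most $2\exp(-L^22^d/(2N))\le2e^{-2\beta_d}$. Thus

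$$\mathbb E\,e^{\beta_dK_d}\le(1+2e^{-\beta_d})^{2^d}\le\exp(16\kappa\beta_de^{-\beta_d})\le e^{6\kappa}.$$

Let $y=4\sqrt{\kappa(\lambda^2+7\kappa)}$, and choose the integer $d_0$ with $y/\sqrt2\le2^{d_0}<\sqrt2\,y$. Convexity of the exponential, with weights $2^{d_0-d-1}$ for $d\ge d_0$, gives

$$\mathbb E\exp\Big(\frac{2^{d_0}}{16\kappa}\sum_{d\ge d_0}K_d\Big)\le e^{6\kappa}.$$

By Markov's inequality, $\sum_{d\ge d_0}K_d\le y^2/2^{d_0}$ except with probability $e^{-\lambda^2-\kappa}\le\epsilon/2$. Also, $\sum_{d<d_0}K_d<2^{d_0}$. Outside the exceptional event, the number of halvings is therefore at most

$$(\sqrt2+1/\sqrt2)\,y\le8.5\lambda\sqrt\kappa+22.5\kappa.$$

These sign vectors fall into at most $\exp(22\lambda\sqrt\kappa+58\kappa)$ types.

*Each type contains few violating vectors.* Let $j=\lceil90\sqrt{n\kappa}\rceil$. By Lemma 3.1 and (3.2), two violating vectors of the same type agree in more than $\Gamma-6\sqrt{n\kappa}\ge\Gamma_0(\epsilon)+2j+1$ positions. By Lemmas 3.3 and 3.4, the violating vectors of one type have probability at most

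$$\epsilon\exp\big(-\max\{8100\kappa,\ 22.5\lambda\sqrt\kappa\}\big)\le\epsilon\exp\big(-22\lambda\sqrt\kappa-162\kappa\big).$$

Here we bounded the maximum from below by the average with weights $0.02$ and $0.98$. Summing over the types gives less than $\epsilon/2$. Adding the exceptional event completes the proof. □

We have not tried to optimize the constant, and Proposition 3.2 is the better bound for horizons of practical size. Together with Proposition A.1, the theorem determines the required budget up to an absolute factor.

COROLLARY 3.6. *Let $\kappa\in\{1,\dots,n\}$ and $0<\epsilon\le1/4$. Let $\Gamma^*$ be the infimum of the budgets that are $\epsilon$-safe for all $F$ of the form (2.1) with $\kappa_2(A)\le\kappa$. Then*

$$\max\Big\{\Gamma_0(\epsilon),\ \tfrac1{16}\sqrt{n\kappa}\Big\}\ \le\ \Gamma^*\ \le\ \Gamma_0(\epsilon)+190\sqrt{n\kappa}.$$

*In particular, $\Gamma^*/\Gamma_0(\epsilon)\to1$ whenever $\sqrt{n\kappa}=o(\Gamma_0(\epsilon))$.*

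## 4. Nonincreasing deviations

For fixed $\epsilon$, both terms of Theorem 3.5 have order at least $\sqrt n$. We now show that, for nonincreasing deviations and long horizons, it is enough to divide $\epsilon$ by a constant. We allow $k$ groups of columns, which will represent retailers in Section 5.1.

ASSUMPTION 2. *The columns of $A$ are partitioned into $k$ $1$-chains, and each row of $A$ is supported on a single chain.*

The RLSP with $\rho=1$ satisfies Assumption 2 with $k=1$.

Instead of a pair of violating scenarios, we now dominate a whole distribution of them. For bounded random variables, write $X\preceq Z$ if $\mathbb Ef(X)\le\mathbb Ef(Z)$ for all convex $f$. Equivalently, the means are equal and $\mathbb E(X-y)^+\le\mathbb E(Z-y)^+$ for all real $y$; see [15].

LEMMA 4.1.

*(i) Suppose that $X_l\preceq Z_l$ for each $l$, and that all the $Z_l$ are nonincreasing functions of one random variable. Then $\sum_l\gamma_lX_l\preceq\sum_l\gamma_lZ_l$ for all $\gamma\ge0$.*

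*(ii) Suppose that $|X|\le T$ with $T>0$, that $\mathbb EX=\mathbb EZ$, and that $\mathbb P(Z\ge T)\ge\mathbb EX^+/T$ and $\mathbb P(Z\le-T)\ge\mathbb EX^-/T$. Then $X\preceq Z$.*

*Proof.* Part (i) is the comonotone bound [13]. Indeed, for equal means, the order $\preceq$ compares the integrals of the upper quantiles. These integrals are subadditive in general, and additive for monotone functions of one variable.

For (ii) and $y\ge0$, we have $\mathbb E(X-y)^+\le(T-y)^+\,\mathbb EX^+/T\le\mathbb E(Z-y)^+$. The same inequality holds for $-X$ and $-Z$. Since the means are equal, this settles $y<0$. □

Let $\bar\Phi$ be the standard normal tail. For $\Gamma=t\sqrt n$, the bound of [4] tends to $\bar\Phi(t)$ as $n\to\infty$.

THEOREM 4.2. *Fix $t>0$ and $k\ge1$. Then*

$$\limsup_{n\to\infty}\ \sup_F\ V(F,t\sqrt n)\ \le\ (4+e2^k)\,\bar\Phi(t),$$

*where the supremum is over all functions (2.1) of $n$ variables that satisfy Assumption 2.*

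*Proof.* Let $\Gamma=t\sqrt n$. We may assume $e2^k\bar\Phi(t)<1$. Fix $p$ with $e2^k\bar\Phi(t)<p\le1$. We show that $V(F,\Gamma)\le p+4\bar\Phi(t)+o(1)$, where the error term does not depend on $F$ or $b$.

*Constants.* Let $H=-\bar\Phi'(t)/\bar\Phi(t)$ and $x=t-1/H$. Log-concavity gives $\bar\Phi(y)\le\bar\Phi(t)e^{-H(y-t)}$ for all $y$. As in [14], it follows that

$$\lim_{n\to\infty}\frac{\mathbb E(S_n-x\sqrt n)^+}{\sqrt n}=\int_x^\infty\bar\Phi(y)\,dy\le\frac{e\bar\Phi(t)}H.\tag{4.1}$$

Put $t'=x+e2^k\bar\Phi(t)/(Hp)$, so that $t'<t$. Choose $\alpha\in(0,1/3]$ with $8k\alpha+t'/t<1$, and set

$$j_0=\Big\lceil\frac{\ln(1/p)}{\ln(1+\alpha)}\Big\rceil,\qquad h=\Big\lceil\frac1{p\alpha^2}\Big\rceil,\qquad L=\lfloor\Gamma\rfloor-j_0-kh.$$

We take $n$ large enough that $h\le\alpha L$ and $T_0:=L-h-j_0\ge1$.

*Step 1: large partial sums are rare.* Let $G$ be the event that some partial sum of $\eta$ along some chain exceeds $T_0$ in absolute value. Condition on the first chain in which this happens and on the shortest such prefix. The conditioning is unaffected by reversing all the signs outside that prefix. So, with conditional probability at least $1/2$, we have $|\sum_j\eta_j|>T_0$.

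Two sign vectors with $\sum_j\eta_j>T_0$ agree in more than $T_0$ positions. Lemma 3.3 therefore gives

$$\mathbb P(G)\le4Q(T_0-1)=4\bar\Phi(t)+o(1).$$

Let $E$ be the set of violating vectors outside $G$. It remains to show that $\mathbb P(E)<p$ for large $n$. Suppose that $\mathbb P(E)\ge p$.

*Step 2: making the means small.* Among all subcubes $\mathcal C$, obtained by fixing the signs on a set $J$, choose one that maximizes $\mathbb P(E\mid\mathcal C)(1+\alpha)^{-|J|}$. Then $\mathbb P(E\mid\mathcal C)\ge p(1+\alpha)^{|J|}$, so $|J|\le j_0$.

Let $\nu$ be the uniform distribution on $E\cap\mathcal C$. Its density with respect to the uniform distribution on $\mathcal C$ is at most $1/p$. Fixing one more sign $\sigma_j=\pm1$ multiplies $\mathbb P(E\mid\mathcal C)$ by $1\pm\mathbb E_\nu\sigma_j$. By maximality, $m_j:=\mathbb E_\nu\eta_j$ satisfies $|m_j|\le\alpha$ for every $j\notin J$.

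Consider one chain, and number its coordinates outside $J$ as $1,2,\dots$ in chain order. Let $X_l=\eta_1+\dots+\eta_l$, distributed according to $\nu$. Then

$$|X_l|\le L-h,\qquad \mathbb E|X_l|\le\sqrt{l/p}.\tag{4.2}$$

Define

$$D=\tfrac12\max_{l\ge0}\Big(\mathbb E|X_l|-\sum_{j\le l}|m_j|\Big)\ge0,$$

and let $\tau$ attain the maximum. Since $\mathbb EX_l=\sum_{j\le l}m_j$, we have

$$\mathbb EX_l^\pm\le D+\sum_{j\le l}m_j^\pm\qquad\text{for all }l.\tag{4.3}$$

*Step 3: the available budget.* For each chain, $2D+\sum_j|m_j|$ is the mean under $\nu$ of $|X_\tau|+\sum_{j>\tau}\operatorname{sign}(m_j)\eta_j$. Let $Y$ be the sum of these random variables over the $k$ chains. Then $Y$ is the maximum of $2^k$ sums $\sum_{j\notin J}\gamma_j\sigma_j$ with $|\gamma_j|\le1$.

For uniform signs, $\mathbb E(\sum_j\gamma_j\sigma_j-x\sqrt n)^+$ is convex in $\gamma$. Its maximum over $[-1,1]^n$ is thus $\mathbb E(S_n-x\sqrt n)^+$. The density bound and (4.1) yield

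$$\mathbb E_\nu Y\le x\sqrt n+\frac{2^k}p\,\mathbb E(S_n-x\sqrt n)^+\le(t'+o(1))\sqrt n.$$

Hence, for large $n$,

$$\sum_{\text{chains}}\Big(8\alpha+\frac{2D+\sum_j|m_j|}L\Big)\le1.\tag{4.4}$$

*Step 4: a random scenario in $B^\Gamma$.* We construct a random vector $\zeta$. On $J$, it takes the fixed values of $\eta$. On the other coordinates of a chain, it is a function of a uniform variable $u\in[0,1)$. Call the first $h$ of these coordinates the *head* and the others the *tail*. Let $q=3\alpha+D/L$.

- On the head, $\zeta_j=1$ if $u<(1+m_j)/2$, and $\zeta_j=-1$ otherwise.
- For $u<q$, set $\zeta_j=1$ on the first $L$ coordinates of the tail (on all of them if there are fewer), and $\zeta_j=0$ on the rest of the tail.
- Cut the masses $m_j^+$ of the tail, in order, into consecutive packets of total mass $\alpha L$. The last packet may be lighter, and a coordinate may be shared between packets. Assign the packets, in order, to consecutive intervals of length $\alpha$ starting at $q$. On each interval, the tail of $\zeta$ is the packet divided by $\alpha$.
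- Make the same two assignments from the right end of $[0,1)$, using the masses $m_j^-$ and negative signs.
- For all other values of $u$, the tail of $\zeta$ is zero.

The intervals used for the tail have total length at most $2q+2\alpha+\sum_j|m_j|/L$, which is the term of this chain in (4.4). So they fit in $[0,1)$, and they form an arc when $[0,1)$ is viewed as a circle. By (4.4), we can obtain the variables $u$ of the $k$ chains as rotations of a single uniform variable in such a way that the $k$ arcs are disjoint.

At most one tail is then nonzero at a time. Its entries lie in $[-1,1]$ because $|m_j|\le\alpha$, and its $\ell_1$-norm is at most $L$. Therefore $\|\zeta\|_1\le j_0+kh+L\le\Gamma$, and $\zeta\in B^\Gamma$. By construction, $\mathbb E\zeta=\mathbb E_\nu\eta$.

Within a chain, each partial sum $Z_l=\zeta_1+\dots+\zeta_l$ is nonincreasing in $u$. Indeed, the first positive scenario has the largest possible partial sums on the tail, and a packet starts only when the previous one is complete. The negative scenarios are symmetric, and each head coordinate is nonincreasing in $u$.

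*Step 5: domination.* We claim that $X_l\preceq Z_l$ for every $l$. In the last two cases below we check the positive side of Lemma 4.1(ii), the negative side being symmetric.

If $l\le h$, then $\eta_j\preceq\zeta_j$ for each $j\le l$, and Lemma 4.1(i) applies.

If $h<l\le h+L$, then $Z_l=l$ for $u<\alpha$, because $\alpha\le q$ and $\alpha\le(1-\alpha)/2$. By (4.2) and the choice of $h$, we have $\mathbb EX_l^+/l\le\alpha$. Lemma 4.1(ii) applies with $T=l$.

If $l>h+L$, then $Z_l\ge L-h$ for $u<q$, and also on the interval of every full packet that is complete by position $l$. Using (4.3), then $h\le\alpha L$, and then $\mathbb EX_l^+\le L-h$, we get

$$\mathbb P(Z_l\ge L-h)\ \ge\ q-\alpha+\frac1L\sum_{h<j\le l}m_j^+\ \ge\ 2\alpha+\frac{\mathbb EX_l^+-h}L\ \ge\ \alpha+\frac{\mathbb EX_l^+}L\ \ge\ \frac{\mathbb EX_l^+}{L-h}.$$

Lemma 4.1(ii) applies with $T=L-h$. This proves the claim.

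By Assumption 2, each $A_i\eta$ is a constant plus a nonnegative combination of the $X_l$ of one chain. Lemma 4.1(i) gives $A_i\eta\preceq A_i\zeta$. The linear terms have equal means, so

$$\mathbb EF(\zeta)\ge\mathbb E_\nu F(\eta)>M.$$

This contradicts $\zeta\in B^\Gamma$. □

Thus, for long horizons and nonincreasing deviations, the budget that [4] prescribes for a risk of $1\%$ guarantees a risk below $10\%$ for the RLSP. We do not know whether a bound that is a constant multiple of $\bar\Phi(t)$ holds for every bounded $\rho$. In that case we have only the results of Section 3.

## 5. Extensions

### 5.1. Variable order and inventory distribution

In the models of [1, Section 4], the decision $z$ selects $n$ of the uncertain parameters and orders them, as a tour does with travel times. Once $z$ is fixed, the cost has the form of Section 2.2 in these $n$ parameters. The projection of the budgeted polytope onto them is again a budgeted polytope. Hence Section 3 applies to every $z$, with $\rho$ at most the ratio between the largest and the smallest maximum deviation. The number of unused parameters plays no role.

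In the inventory distribution problem of [1, Section 5.1], $k$ retailers share one budget. Let $n$ be the total number of uncertain demands, and suppose that each retailer has ratio at most $\rho$. Lemma 2.2 gives $\kappa_2(A)\le k(1+\log_2\rho)$, so for $\epsilon\le1/4$ the budget

$$\Gamma_0(\epsilon)+190\sqrt{nk(1+\log_2\rho)}$$

is $\epsilon$-safe. If $\rho=1$, Theorem 4.2 applies as well.

Proposition A.2 shows that the dependence on $k$ is necessary in both bounds. With $n_0$ periods per retailer, equal deviations and fixed $\epsilon$, the shared budget must have order $k\sqrt{n_0}$ in the worst case. The linear bound would suggest only $\sqrt{kn_0}$.

### 5.2. Time windows

Consider a fixed route with hard opening times $a_i$ and soft deadlines $d_i$, as in [1, Section 5.2]. The service times and the cost are

$$y_0=a_0=0,\qquad y_i=\max\{a_i,\ y_{i-1}+\xi_i\},\qquad F=\sum_{i=1}^ns_i(y_i-d_i)^+,$$

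where $s_i\ge0$. This cost is not of the form (2.1), but we define $M$ and safe budgets in the same way. Let $\mathcal W$ be the set of clients at which the vehicle waits for some $\eta\in[-1,1]^n$.

COROLLARY 5.1. *Let $k=|\mathcal W|$, $\kappa=(k+1)(1+\log_2\rho)$ and $0<\epsilon\le1/4$. Then the budget $\Gamma_0(\epsilon)+194\sqrt{n\kappa}$ is $\epsilon$-safe for $F$.*

*Proof.* For $U\subseteq\mathcal W$, let $y_i^U=a_\ell+\sum_{\ell<j\le i}\xi_j$, where $\ell$ is the last element of $U\cup\{0\}$ that is at most $i$. Let $F_U$ be the corresponding cost. We always have $y^U\le y$, with equality when $U$ is the set of clients at which the vehicle actually waits. Hence $F=\max_UF_U$. If $F(\eta)>M$, then some $F_U(\eta)$ exceeds the maximum of $F_U$ over $B^\Gamma$.

Each $F_U$ has the form (2.1). Applying Lemma 2.2 to each of its at most $k+1$ segments shows that $\kappa_2\le\kappa$. By Lemma 3.4 with $j=\lceil\sqrt{nk}\rceil$,

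$$\Gamma_0(\epsilon2^{-k})\le\Gamma_0(\epsilon)+4\sqrt{n\kappa}.$$

Apply Theorem 3.5 at level $\epsilon2^{-k}$ to each $F_U$, and sum over $U$. □

Proposition A.3 shows that a budget of order $\sqrt{nk}$ can be necessary. In particular, when waiting is possible at a constant fraction of the clients, a budget linear in $n$ can be needed, even with unit deviations and unit penalties.

## Appendix. Lower bounds

Throughout the appendix, $\eta$ is a vector of independent uniform signs. If $Y$ is a sum of $n'$ such signs, then $\mathbb E|Y|\ge\sqrt{n'/2}$ by the sharp Khinchin inequality [16].

Given $k\le n$, split $\{1,\dots,n\}$ into $k$ consecutive blocks of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Each has at least $n/(2k)$ elements. Let $Y_g$ be the sum of $\eta$ over block $g$, and let $P_k=\sum_g|Y_g|$. Then

$$\mathbb EP_k\ge\tfrac12\sqrt{nk},\qquad \operatorname{Var}P_k\le\min\{n,\ (\mathbb EP_k)^2\}.\tag{A.1}$$

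The last bound holds because $\operatorname{Var}|Y_g|\le(\mathbb E|Y_g|)^2$ for each block.

PROPOSITION A.1. *For each $k\in\{1,\dots,n\}$, there is an instance of the RLSP with $\rho=4^{k-1}$ and $\kappa_1(A)\le k$, and a plan that is optimal for every $\Gamma$, such that $V(F,\Gamma)>1/4$ for all $\Gamma\le\sqrt{nk}/16$. For $k=n$, we have $V(F,\Gamma)=1$ for all $\Gamma<n/2$.*

*Proof.* In block $g$, let $\bar\xi_j=\hat\xi_j=4^g$. Let $s_i=p_i=4^{-g}$ in the last period of block $g$. All other costs are zero, and the capacities are at least $\bar\xi_j$. Each block is a $1$-chain.

The worst-case cost is a convex even function of $x-\bar\xi$, so the plan $x=\bar\xi$ is optimal. For this plan,

$$F=\sum_g\Big|\sum_{g'\le g}4^{g'-g}Y_{g'}\Big|,\qquad\text{hence}\qquad\tfrac23P_k\le F\le\tfrac43P_k\le\tfrac43\|\eta\|_1.$$

These inequalities hold for every real vector $\eta$. So $M\le\frac43\Gamma$, and a violation occurs whenever $P_k>2\Gamma$.

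By (A.1) and the Paley–Zygmund inequality, $\mathbb P(P_k>\frac14\mathbb EP_k)\ge9/32$. Since $\frac14\mathbb EP_k\ge\sqrt{nk}/8$, the first claim follows. For $k=n$, we always have $P_k=n$. □

PROPOSITION A.2. *The function $F=P_k$ is the cost of $k$ retailers with unit deviations, and it satisfies Assumption 2. For this function:*

*(i) $V(F,\Gamma)\ge1-16/k$ whenever $\Gamma\le\sqrt{nk}/4$;*

*(ii) for fixed $k$, we have $\liminf_{n\to\infty}V(F,t\sqrt n)\ge(2^k-o(1))\,\bar\Phi(t)$ as $t\to\infty$.*

*Proof.* Each block is a retailer that receives its nominal demand and pays unit holding and backlog costs in its last period only. We have $M\le\Gamma$, so (i) follows from (A.1) and Chebyshev's inequality.

For (ii), the central limit theorem shows that $\mathbb P(P_k>t\sqrt n)$ tends to the standard Gaussian measure of $\{v\in\mathbb R^k:\|v\|_1>t\sqrt k\}$. This set is a union of $2^k$ distinct half-spaces at distance $t$ from the origin. Each has measure $\bar\Phi(t)$, and their pairwise intersections have measure $o(\bar\Phi(t))$ as $t\to\infty$. □

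PROPOSITION A.3. *For $1\le k\le n/2$, there is a route with unit deviations, unit penalties and $|\mathcal W|=k$ such that $V(F,\Gamma)\ge1-64/k$ whenever $\Gamma\le\sqrt{nk}/12$.*

*Proof.* Use the $k$ blocks above as consecutive parts of the route, with nominal travel times at least one. The last client of each block opens so late that the vehicle always waits there. The deadline of the client just before it equals that client's nominal arrival time. No other opening time or deadline is binding.

Then $F=\sum_g(Y'_g)^+$, where $Y'_g$ is the sum of $\eta$ over block $g$ without its last element. In particular, $M\le\Gamma$. Each $Y'_g$ has at least $n/(4k)$ terms, so $\mathbb EF\ge\sqrt{nk/32}$. Also, $\operatorname{Var}F\le n/2$. Since $\Gamma\le\mathbb EF/2$, Chebyshev's inequality gives $\mathbb P(F\le\Gamma)\le64/k$. □
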